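\documentclass[aps,11pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\Ups}{\Upsilon}
\newcommand{\Pack}{\mathsf{A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\begin{document}

\title{A Short Proof of the No-Signalling Assisted Zero-Error Capacity Theorem\protect\\
for Classical-Quantum Channels, and the Lov\'asz Number}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Duan and Winter proved that the zero-error capacity of a finite-dimensional classical-quantum channel, assisted by quantum no-signalling correlations, is the logarithm of its semidefinite packing number $\Pack$. From this they obtained an operational meaning for the Lov\'asz number. We give an elementary, self-contained proof of both results. The code comes from summing one geometric series, with no use of types, group symmetry, representation theory or an auxiliary noiseless channel. It already works for a single channel use, where it carries $\lfloor\Pack\rfloor-2$ messages whenever $\Pack\geq 4$. In particular, the polynomial factor lost in the original theorem becomes an absolute constant.

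A separate argument shows that the one-shot no-signalling assisted independence number of such a channel always exceeds $\Pack-1$, and is at least $\Pack-\frac{1}{2(\Pack-1)}$ when $\Pack\geq 2$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

How many messages can Alice send to Bob through a noisy channel if no error is tolerated? Shannon's question \cite{Shannon} is hard already for classical channels, and the number $\vartheta(G)$ of Lov\'asz \cite{Lovasz} was invented to bound the answer from above. The question becomes tractable when the parties share no-signalling correlations. For classical channels, Cubitt, Leung, Matthews and Winter \cite{CLMW} showed that the answer is then given by the fractional packing number. Duan and Winter \cite{DW} extended the model to quantum channels. Their main theorem determines the capacity of every classical-quantum (cq) channel, and identifies $\log\vartheta(G)$ as the least such capacity compatible with a confusability graph $G$. Our purpose is to give a short proof of it.

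We first state the results. Throughout, a cq-channel $i\mapsto\rho_i$ has finitely many inputs and a finite-dimensional output space $B$. We write $P_i$ for the support projection of $\rho_i$, and $Q_i=\1-P_i$. The family $K=\{P_i\}$ is the \emph{cq-graph} of the channel, and the cq-graph $K_1\ox K_2$ of a product channel consists of the tensor products of the projections. Logarithms are binary, and $\|\cdot\|$ is the operator norm.

The theorem compares two semidefinite programmes (SDPs). These are Harrow's \emph{semidefinite packing number} and the \emph{no-signalling assisted independence number} (see \cite{DW} for both):
\begin{align}
  \label{eq:A}
  \Pack(K) &= \max\sum_i s_i \quad\text{s.t.}\quad s_i\geq 0,\quad \sum_i s_iP_i\leq\1,\\
  \label{eq:U}
  \Ups(K)  &= \max\sum_i s_i \quad\text{s.t.}\quad s_i\geq 0,\quad s_iP_i\leq E_i\leq s_i\1,\quad \sum_i E_i=\1.
\end{align}
(In \cite{DW} the second is written in the variables $R_i=E_i-s_iP_i$.) Evidently $\Ups(K)\leq\Pack(K)$. Putting $s_1=1$, $E_1=\1$ and all other variables to zero shows $\Ups(K)\geq1$.

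One assisted use of the channel carries exactly $\lfloor\Ups(K)\rfloor$ messages without error, as we rederive in Section~\ref{sec:codes}. The assisted zero-error capacity is therefore
\[
  C_{0,\mathrm{NS}}(K)=\lim_{n\to\infty}\frac1n\log\bigl\lfloor\Ups(K^{\ox n})\bigr\rfloor .
\]
All the difficulty lies in bounding $\Ups$ from below. The slack $\1-\sum_i s_iP_i$ has to be filled exactly, by positive operators of which the $i$-th is orthogonal to $P_i$. We show that this can be done at the price of two messages.

\begin{theorem}
\label{thm:oneshot}
If a cq-graph $K$ has $\Pack(K)\geq4$, then $\Ups(K)\geq\Pack(K)-2$.
\end{theorem}

The proof, in Section~\ref{subsec:oneshot}, takes about ten lines. As $\Pack$ is multiplicative, it gives the capacity theorem \cite[Theorem~4]{DW}, with $1/4$ in place of the original factor $1/\mathrm{poly}(n)$.

\begin{theorem}[Duan and Winter]
\label{thm:capacity}
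Every cq-graph $K$ has $C_{0,\mathrm{NS}}(K)=\log\Pack(K)$. Moreover, for all $n\geq1$,
\[
  \tfrac14\Pack(K)^n\leq\bigl\lfloor\Ups(K^{\ox n})\bigr\rfloor\leq\Ups(K^{\ox n})\leq\Pack(K)^n .
\]
\end{theorem}

The \emph{confusability graph} of $K$ joins distinct inputs $i,j$ when $P_iP_j\neq0$. We call $K$ \emph{compatible} with a graph $G$ on the same vertices if its confusability graph is a subgraph of $G$. This is the condition written $K^\dagger K<S_G$ in \cite{DW}. In Section~\ref{sec:theta} we deduce \cite[Theorem~5]{DW}:

\begin{theorem}[Duan and Winter]
\label{thm:theta}
For every finite graph $G$,
\[
  \log\vartheta(G)=\min\{C_{0,\mathrm{NS}}(K): K\text{ a cq-graph compatible with }G\}.
\]
The minimum is attained by $i\mapsto\proj{\psi_i}$ for every optimal orthonormal representation $\{\ket{\psi_i}\}$ of $G$. It is also attained by a cq-channel whose confusability graph is exactly $G$.
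\end{theorem}

Let us compare this with earlier arguments. The proof in \cite{DW} restricts $n$ channel uses to one type class and symmetrizes the SDP. By Schur--Weyl duality, only polynomially many linear constraints then remain. Their matrix is estimated entry by entry, in a pair of dual bases of the invariant operators, and inverted. We keep two ideas from that proof \cite[Proposition~14]{DW}: the missing operators are sought in the form $Q_iYQ_i$, and the resulting linear equation is solved by a geometric series. Our observation is that the linear map in this equation lies within $3/\Pack(K)$ of the identity \emph{in the norm induced by the operator norm}, whatever the dimension. The number of constraints is thus irrelevant, and all the steps that served to reduce and to coordinatize them can be dropped.

The closest later work is that of Duan and Wang \cite{DWang}. They give a short proof that $\Ups(K\ox K')\geq\Pack(K)\Ups(K')$ for a cq-graph $K$, provided $\Ups(K')\geq2$. This yields the capacity formula once some power of $K$ is known to carry a first noiseless bit. For that fact they quote the positivity criterion of \cite{DW}, which is there derived from the capacity theorem itself. The theorem is likewise quoted in \cite{OTB,LiLi}. Oufkir and Berta \cite[Proposition~8]{OB} fill the slack without a noiseless bit, but incur an error probability of up to $1/M$ for $M$ messages. Theorem~\ref{thm:oneshot} needs no first bit and makes no error.

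Finally, one may ask how large the gap $\Pack-\Ups$ really is. The following result, proved in Section~\ref{sec:gap}, is not used for the three theorems above.

\begin{theorem}
\label{thm:gap}
If a cq-graph $K$ has $a=\Pack(K)\geq2$, then
\[
  \Ups(K)\geq\frac{a+1+\sqrt{a^2-2a}}{2}\geq a-\frac{1}{2(a-1)} .
\]
Consequently, every cq-graph satisfies $\Pack(K)-1<\Ups(K)\leq\Pack(K)$.
\end{theorem}

We show by examples that the first bound is attained for infinitely many values of $a$, and that the constant $1$ cannot be lowered. We are not aware of Theorems~\ref{thm:oneshot} and~\ref{thm:gap} having appeared before. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Structure of no-signalling codes for cq-channels}
\label{sec:codes}

This section specializes the one-shot theory of \cite{CLMW,DW} to cq-channels. It is included so that our proof starts from the operational definition.

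A no-signalling code for $M$ messages is a completely positive and trace-preserving map $\Pi$ with two inputs and two outputs. Alice inserts a message $m$ and receives a channel input $i$. Bob inserts the channel output and receives a guess $m'$. Neither party's output marginal may depend on the other's input.

Since $m$, $i$ and $m'$ are classical, $\Pi$ enters only through the probabilities
\[
  \bra{im'}\,\Pi(\proj{m}\ox\sigma)\,\ket{im'}=\tr\sigma\Lambda_{im'|m}.
\]
For each $m$, this defines a measurement (POVM) $\{\Lambda_{im'|m}\}_{i,m'}$ on $B$. The no-signalling conditions give
\begin{equation}
  \label{eq:ns}
  \sum_{m'}\Lambda_{im'|m}=p(i|m)\1\quad(\mathrm{B}\not\to\mathrm{A}),
  \qquad
  \sum_i\Lambda_{im'|m}=D_{m'}\quad(\mathrm{A}\not\to\mathrm{B}),
\end{equation}
for some probability distributions $p(\cdot|m)$ and a POVM $\{D_{m'}\}$ independent of $m$. Conversely, any POVMs obeying (\ref{eq:ns}) arise from a no-signalling code, namely
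\[
  \Pi(X\ox\sigma)=\sum_{m,i,m'}\bra{m}X\ket{m}\,(\tr\sigma\Lambda_{im'|m})\,\proj{im'}.
\]
When the channel is plugged in, Bob guesses $m'$ with probability $\sum_i\tr\rho_i\Lambda_{im'|m}$. The code has \emph{zero error} if this vanishes whenever $m'\neq m$.

\begin{lemma}
\label{lem:codes}
For a cq-graph $K$ and a real number $M>1$, the following are equivalent:
\begin{enumerate}
\item[i)] $\Ups(K)\geq M$;
\item[ii)] there are a probability distribution $p$ and a POVM $\{F_i\}$ with $F_i\leq\frac{M}{M-1}\,p_iQ_i$ for all $i$.
\end{enumerate}
If $M$ is an integer, they are also equivalent to:
\begin{enumerate}
\item[iii)] there is a zero-error no-signalling code for $M$ messages.
\end{enumerate}
\end{lemma}

\begin{proof}
i) $\Rightarrow$ ii). Take a feasible point of (\ref{eq:U}) with $S=\sum_is_i\geq M$. Put $p_i=s_i/S$ and $F_i=(s_i\1-E_i)/(S-1)$. The $F_i$ form a POVM, and $F_i\leq\frac{S}{S-1}p_iQ_i\leq\frac{M}{M-1}p_iQ_i$.

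ii) $\Rightarrow$ i). The choice $s_i=Mp_i$, $E_i=s_i\1-(M-1)F_i$ is feasible in (\ref{eq:U}) and has value $M$.

ii) $\Rightarrow$ iii). With the same $E_i$, put $\Lambda_{im|m}=E_i/M$, and $\Lambda_{im'|m}=F_i/M$ for $m'\neq m$. These operators are positive semidefinite, and (\ref{eq:ns}) holds with $p(i|m)=p_i$ and $D_{m'}=\1/M$. There is no error because $\tr\rho_iF_i=0$.

iii) $\Rightarrow$ i). Fix $i$ and $m$, and let $W=\sum_{m'\neq m}\Lambda_{im'|m}=p(i|m)\1-\Lambda_{im|m}$. Then $0\leq W\leq p(i|m)\1$ and $\tr\rho_iW=0$, so $W=Q_iWQ_i\leq p(i|m)Q_i$. Thus
\[
  p(i|m)P_i\leq\Lambda_{im|m}\leq p(i|m)\1 .
\]
Put $s_i=\sum_mp(i|m)$ and $E_i=\sum_m\Lambda_{im|m}$. As $\sum_iE_i=\sum_mD_m=\1$, this is a feasible point of (\ref{eq:U}), of value $M$.
\end{proof}

In ii), the outcome $i$ rules out the state $\rho_i$ with certainty. Such measurements are studied under the names of state exclusion and antidistinguishability \cite{BJOP,HK}.

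\section{Assisted zero-error capacity of cq-graphs}
\label{sec:capacity}

\subsection{One use of the channel}
\label{subsec:oneshot}

If the average $\sum_ip_iQ_i$ is a nonzero multiple of $\1$, an exclusion measurement is obtained by rescaling the operators $p_iQ_i$, cf.~\cite{HK}. When $\Pack(K)$ is large, this average is close to $\1$ for a suitable $p$. We therefore try $F_i=p_iQ_iYQ_i$ with an operator $Y$ close to $\1$.

\medskip\noindent
{\bf Theorem~\ref{thm:oneshot}.}
\textit{If a cq-graph $K$ has $\Pack(K)\geq4$, then $\Ups(K)\geq\Pack(K)-2$.}

\begin{proof}
Let $a=\Pack(K)$ and $M=a-2\geq2$. Normalizing an optimal solution of (\ref{eq:A}) gives a probability distribution $p$ with $T:=\sum_ip_iP_i\leq\1/a$. On Hermitian operators, define the linear map
\[
  \Delta(X):=X-\sum_ip_iQ_iXQ_i=TX+XT-\sum_ip_iP_iXP_i .
\]
The last sum lies between $-\|X\|T$ and $\|X\|T$. Hence each of the three terms on the right has norm at most $\|X\|/a$, and
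\[
  \|\Delta(X)\|\leq\frac3a\|X\| .
\]
Since $3/a<1$ and $\Delta(\1)=T$, the series $Y:=\sum_{k\geq0}\Delta^k(\1)$ converges to a Hermitian operator, with
\[
  \|Y-\1\|\leq\frac1a\sum_{k\geq0}\Bigl(\frac3a\Bigr)^{k}=\frac1{a-3}=\frac1{M-1}\leq1 .
\]
Thus $0\leq Y\leq\frac{M}{M-1}\1$, and the operators $F_i:=p_iQ_iYQ_i$ satisfy
\[
  0\leq F_i\leq\frac{M}{M-1}\,p_iQ_i,\qquad \sum_iF_i=Y-\Delta(Y)=\1 .
\]
This is condition ii) of Lemma~\ref{lem:codes}, so $\Ups(K)\geq M$.
\end{proof}

\subsection{Many uses of the channel}
\label{subsec:many}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
We recall why $\Pack$ is multiplicative. Normalize the weights in (\ref{eq:A}), and apply von Neumann's minimax theorem to the bilinear function $\sum_ip_i\tr\sigma P_i$ of a distribution $p$ and a state $\sigma$. This gives
\begin{equation}
  \label{eq:minimax}
  \frac1{\Pack(K)}=\min_p\Bigl\|\sum_ip_iP_i\Bigr\|=\max_\sigma\min_i\tr\sigma P_i .
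\end{equation}
Product distributions in the middle expression show $\Pack(K_1\ox K_2)\geq\Pack(K_1)\Pack(K_2)$. Product states in the right-hand one show the reverse inequality.

Hence $a:=\Pack(K^{\ox n})=\Pack(K)^n$, and $\Ups(K^{\ox n})\leq a$. If $a\geq4$, Theorem~\ref{thm:oneshot} applied to $K^{\ox n}$ gives $\lfloor\Ups(K^{\ox n})\rfloor\geq a-3\geq a/4$. If $a<4$, then $\lfloor\Ups(K^{\ox n})\rfloor\geq1>a/4$. Taking logarithms, dividing by $n$ and letting $n\to\infty$ gives the capacity.
\end{proof}

\section{The Lov\'asz number as a capacity}
\label{sec:theta}

An \emph{orthonormal representation} of $G$ assigns to the vertices unit vectors $\psi_i$ in a Euclidean space, so that distinct non-adjacent vertices receive orthogonal vectors. By definition \cite{Lovasz},
\[
  \frac1{\vartheta(G)}=\max_{\{\psi_i\},\,c}\ \min_i\ \langle c,\psi_i\rangle^2 ,
\]
where the maximum is over orthonormal representations and unit vectors $c$, called handles. In view of Theorem~\ref{thm:capacity}, we only have to compare this with (\ref{eq:minimax}). The comparison is known, see \cite{DW} and also Dalai \cite{Dalai}. We use the purification argument of \cite{DW}, written in terms of $\sqrt\sigma$.

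\begin{proof}[Proof of Theorem~\ref{thm:theta}]
Let $K$ be compatible with $G$, and let $\sigma$ be optimal in (\ref{eq:minimax}), so that $\tr\sigma P_i\geq1/\Pack(K)>0$ for all $i$. The operators on $B$ form a Euclidean space under $\langle X,Z\rangle=\operatorname{Re}\tr X^\dagger Z$. In it,
\[
  c=\sqrt\sigma,\qquad\psi_i=\frac{P_i\sqrt\sigma}{\sqrt{\tr\sigma P_i}}
\]
are unit vectors. We have $\langle\psi_i,\psi_j\rangle=0$ whenever $P_iP_j=0$, and $\langle c,\psi_i\rangle^2=\tr\sigma P_i\geq1/\Pack(K)$. Hence $\vartheta(G)\leq\Pack(K)$.

Conversely, take an optimal representation $\{\ket{\psi_i}\}$ with handle $\ket c$. The cq-graph $P_i=\proj{\psi_i}$ is compatible with $G$, and the choice $\sigma=\proj c$ in (\ref{eq:minimax}) shows $\Pack(K)\leq\vartheta(G)$.

To make the confusability graph exactly $G$, enlarge the space by an orthonormal vector $\ket e$ for each edge $e$, and replace $P_i$ by $\proj{\psi_i}\oplus\sum_{e\ni i}\proj e$. The same $\sigma$ still shows $\Pack(K)\leq\vartheta(G)$. Theorem~\ref{thm:capacity} now converts these statements about $\Pack$ into the claimed ones about $C_{0,\mathrm{NS}}$.
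\end{proof}

This completes the proof of the theorems of Duan and Winter.

\section{The gap between independence number and packing number}
\label{sec:gap}

\subsection{A sharper one-shot bound}

At the cost of giving up the explicit code, we can replace the geometric series by a separating hyperplane and obtain a better estimate.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $M=\frac12\bigl(a+1+\sqrt{a^2-2a}\bigr)$. This is the unique solution $M\geq\frac32$ of
\begin{equation}
  \label{eq:aM}
  a=M+\frac1{4(M-1)} .
\end{equation}
Put $t=1/M$ and $\kappa=\frac{t^2}{4(1-t)}$, so that (\ref{eq:aM}) reads $1+\kappa=ta$. Choose a distribution $p$ with $T=\sum_ip_iP_i\leq\1/a$, and consider the compact convex set
\[
  \mathcal C=\Bigl\{\sum_ip_iZ_i:\ P_i\leq Z_i\leq\1\Bigr\}.
\]
We claim that $t\1\in\mathcal C$. Given this, $s_i=Mp_i$ and $E_i=s_iZ_i$ are feasible in (\ref{eq:U}), so $\Ups(K)\geq M$.

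If the claim fails, there is a Hermitian $H$ with $\tr HZ<t\tr H$ for all $Z\in\mathcal C$. Split $H=H_+-H_-$ into its positive and negative parts, and let $R$ be the support projection of $H_+$. Lemma~\ref{lem:two} below, applied to each pair $P_i,R$, supplies operators $Z_i$. Their average $Z=\sum_ip_iZ_i\in\mathcal C$ satisfies
\[
  \tr H_+Z\geq t\tr H_+,\qquad \tr H_-Z\leq(1+\kappa)\tr H_-T\leq t\tr H_- .
\]
Subtracting gives $\tr HZ\geq t\tr H$, a contradiction.

The second inequality of the theorem follows from (\ref{eq:aM}) and $M-1\geq(a-1)/2$. It gives $\Ups(K)\geq\Pack(K)-\frac12$ when $\Pack(K)\geq2$. When $\Pack(K)<2$, we have $\Ups(K)\geq1>\Pack(K)-1$.
\end{proof}

\begin{lemma}
\label{lem:two}
Let $P$ and $R$ be projections on a finite-dimensional Hilbert space, and $R^\perp=\1-R$. Let $0<t<1$ and $\kappa=\frac{t^2}{4(1-t)}$. Then there is an operator $Z$ with
\[
  P\leq Z\leq\1,\qquad RZR\geq tR,\qquad R^\perp ZR^\perp\leq(1+\kappa)R^\perp PR^\perp .
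\]
\end{lemma}

\begin{proof}
By Jordan's lemma \cite{Jordan}, the space is an orthogonal sum of subspaces invariant under $P$ and $R$, each either one-dimensional, or two-dimensional with both projections of rank one. It suffices to define $Z$ on each of these. In dimension one, take $Z=\max(P,R)$.

In dimension two, let $u=\tr PR$. If $u\geq t$, take $Z=P$. Otherwise take $Z=P+g(\1-P)$ with $g=\frac{t-u}{1-u}\in(0,1)$. Then
\[
  \tr ZR=u+g(1-u)=t,\qquad \tr ZR^\perp=1-u+gu,\qquad \tr PR^\perp=1-u .
\]
As $R$ and $R^\perp$ have rank one, it remains to check $gu\leq\kappa(1-u)$, that is,
\[
  4(1-t)u\,(t-u)\leq t^2(1-u)^2 .
\]
This is the inequality $4xy\leq(x+y)^2$ for $x=(1-t)u$ and $y=t-u$.
\end{proof}

\subsection{Examples: cq-graphs with the largest gap}

First consider two pure states with overlap $|\langle\psi_0|\psi_1\rangle|=\epsilon>0$, an example from \cite{DW}. Excluding one of two states amounts to identifying the other, which is impossible here. So $\Ups(K)=1$ by Lemma~\ref{lem:codes}, whereas the uniform distribution gives $\Pack(K)\geq2/(1+\epsilon)$. The gap $\Pack-\Ups$ can thus be arbitrarily close to $1$.

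Next, fix an integer $d\geq2$ and put $u=\frac1{2d}$. Take the $2d$ pure states
\[
  \sqrt u\,\ket0\pm\sqrt{1-u}\,\ket j\ \in\mathbb C^{d+1},\qquad j=1,\ldots,d .
\]
Their uniform average is $u\proj0+\frac{1-u}d\sum_{j\geq1}\proj j$, which has norm $\frac{1-u}d$. The state $\sigma=\frac1d\sum_{j\geq1}\proj j$ has $\tr\sigma P_i=\frac{1-u}d$ for all $i$. By (\ref{eq:minimax}), $\Pack(K)=\frac{2d^2}{2d-1}$. Then (\ref{eq:aM}) holds with $M=d+\frac12$, so Theorem~\ref{thm:gap} gives $\Ups(K)\geq d+\frac12$.

For the converse, let $H=(1-u)\1-\proj0$. Since $\bra0Q_i\ket0=1-u$, we have $Q_iHQ_i\geq0$. At a feasible point of (\ref{eq:U}), $0\leq E_i-s_iP_i\leq s_iQ_i$, and so $\tr HE_i\geq s_i\tr HP_i=(1-\frac1d)s_i$. Summing over $i$,
\[
  \Bigl(1-\frac1d\Bigr)\sum_is_i\leq\tr H=\Bigl(1-\frac1d\Bigr)\Bigl(d+\frac12\Bigr).
\]
Hence $\Ups(K)=d+\frac12$, and the first bound of Theorem~\ref{thm:gap} is an equality for all these channels.

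\section{Conclusion and open problems}
\label{sec:conclusion}

The capacity theorem of Duan and Winter follows from a dimension-free statement about a single channel use. Regularization serves only to make an additive loss negligible. Indeed, for a cq-graph with $\Pack(K)>1$, Theorem~\ref{thm:gap} gives $\Ups(K^{\ox n})=\Pack(K)^n-O(\Pack(K)^{-n})$.

We mention two questions. First, it is asked in \cite{DW} whether an optimal orthonormal representation of $G$ has $\Ups(K)=\vartheta(G)$ exactly, as Lai and Duan \cite{LaiDuan} verified for representations of certain circulant graphs. If $G$ is not complete, then $\vartheta(G)\geq2$, and our results give
\[
  \vartheta(G)-\frac1{2(\vartheta(G)-1)}\leq\Ups(K)\leq\vartheta(G)
\]
for every optimal representation. They do not decide equality.

Second, all our arguments concern classical inputs. For general quantum channels the capacity can exceed the logarithm of the semidefinite packing number \cite{DWang}. One may still ask whether $\Ups$ stays within an additive constant of its activated version from \cite{DWang}, which for cq-graphs equals $\Pack$.

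\end{document}
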